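\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\TV}{\mathrm{TV}}

\title{How Long Does Fair Randomness Take?\\
Betting against a Miner with an Unknown Stake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kraft showed that bets against the miner make an event derived from one block
hash almost fair, provided that the miner's stake in the event is known. We
determine what can be achieved if the stake is only known to be at most $R$ in
either direction. We consider a single risk-neutral miner who loses $c\le R$
per withheld block. A mechanism may read any number of block hashes and miner
messages, but no clock or other randomness. It settles bets through an escrow
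whose expected payout is at most $K$. If, for every stake, the event must have
probability at least $\beta$ and its complement at least $\alpha$, then the
optimal expected number of mined blocks is
$(\alpha\beta R^2-RK)_+/c^2+O(R/c)$. If no block may be withheld in
equilibrium, it is $(\alpha R-K)_+(\beta R-K)_+/c^2+O(R/c)$. For fixed $\alpha$
and $\beta$, order $R/c$ is necessary however large the bets are. For sampling
exactly from a finite distribution $\pi$ without withheld blocks,
$K=(1-\max\pi)R$ is the sharp threshold between quadratic and linear time.
\end{abstract}

\section{Introduction}

A game that takes its randomness from block hashes is exposed to the miner, who
sees each hash first and can throw it away. Kraft \cite{kraft} proposed letting
users bet against the miner. He proved that with house edge $\epsilon$ and
large enough bets, an event of natural probability $p$ occurs in equilibrium
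with probability between $p$ and $(p+\epsilon)/(1+\epsilon)$. The bets work by
offsetting the miner's stake in the event, so the users have to know that
stake. Removing this assumption and handling many events at once are two of the
problems left open in \cite{kraft}.

In this paper, we ask how much of the guarantee can be kept when the stake is
private. We retain Kraft's single miner, but allow the bets and the outcome to
depend on arbitrarily many blocks and on the miner's own messages. Three
resources can then be traded against each other: bias, money and time. We
determine this trade-off up to an additive $O(R/c)$ blocks, where $R$ bounds
the stake and $c$ is the cost of withholding a block.

A fair coin illustrates the answer. Without bets, it takes $R^2/(4c^2)$ blocks
to leading order. No amount of betting restores Kraft's constant number of
blocks, since at least $R/(2c)$ are always needed. Nevertheless, a deposit of
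$R/2$ and a sequence of fair bets reduce the time to at most $R/c+1$. Thus bets
give a quadratic speed-up even though the users do not know which side the
miner is on.

Sections~\ref{sec:background} and~\ref{sec:art} give the background and
earlier work, and Section~\ref{sec:betting} explains the idea and our
assumptions. The proofs are in Section~\ref{sec:analysis}. (The main result is
Theorem~\ref{thm:main}; Theorem~\ref{thm:many} treats many events.)

\section{Blockchain Background}\label{sec:background}

We need only two facts about proof-of-work blockchains. First, each block comes
with a fresh random hash. The miner can replace that hash only by mining
another block, and he then loses the reward $c$ for the first one. Second, the
state of a game is a deterministic function of the published blocks. In
particular, a game can hold the miner's deposit in escrow and settle bets from
it. It cannot take more than the escrow holds, and it does not see withheld
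blocks.

\section{Random Events in Games}\label{sec:art}

\subsection{Randomness from One Block}

The cost of manipulating a single block hash has been studied by Bonneau, Clark
and Goldfeder \cite{bcg} and by Pierrot and Wesolowski \cite{pw}. Without bets,
the stakes that can be protected are tied to the block reward. Kraft's
mechanism lifts this limit for a known stake. It uses at most $1/p$ mined
blocks on average and an escrow smaller than the stake. He also suggests that
users could learn what they need from past blocks. That does not cover a stake
which is specific to the draw at hand, and this is the case we study.

\subsection{Randomness from Many Blocks}

Bentov, Gabizon and Mizrahi \cite{bgm} combine many blocks through functions of
low influence. Bentov, Gabizon and Zuckerman \cite{bgz} show that majority
resists a miner with a limited budget. They also show that a miner with hash
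share $h$ and an unlimited budget can bias any extracted bit by $h/12$. For an
adversary who may restart one step of an $n$-step coin toss, the optimal bias
has order $1/\sqrt n$; see Cleve and Impagliazzo \cite{ci} and Khorasgani, Maji
and Mukherjee \cite{kmm}. Our quadratic order in the absence of bets has the
same origin, namely the variance of a martingale. These bounds concern
adversaries limited by a budget or a number of restarts, or not limited at all.
They do not cover payments designed to change the miner's incentives. To our
knowledge, the trade-off with such payments has not been determined before.

Delay functions \cite{vdf} and commit--reveal schemes with deposits \cite{evr}
rely on cryptographic assumptions or on secrets held by other parties. Our
lower bounds do not apply to them.

\section{Betting against a Miner with an Unknown Stake}\label{sec:betting}

Suppose that a draw is resolved gradually, so that each block changes the
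conditional probability of the event. If no block changes it by as much as
$c/R$, withholding never pays. This suggests a random walk with small steps,
which needs order $R^2/c^2$ blocks. (Lotteries are also implemented as
martingales in \cite{solan}, against a different adversary.)

Bets permit large steps. Let a rare block change the probability by $d$, and
let the miner win a bet of $Rd$ on that block. He will then publish it whatever
his stake is. He pays for the bet by losing less than $c$ on each ordinary
block, which is too little to make withholding profitable. The draw now moves
quickly for as long as his deposit lasts. The question is how much time a given
deposit can save.

\subsection{Simplifying Assumptions}

As in \cite{kraft}, there is one risk-neutral miner (except in
Subsection~\ref{sub:share}), and only published blocks are observed. The
mechanism has no clock, and hashes are its only source of randomness. We assume
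that a hash can realise any finite probability distribution.

We treat the users as part of the mechanism, so their bets may be any function
of the public history. Bets that are public before the draw are regarded as
fixed. Random bets that stay sealed until the end, as in Kraft's simultaneous
game, can be replaced by their mean without changing the miner's problem. We
require fairness for each stake separately, since a miner who always gets his
way may look fair on average over his possible stakes.

\section{Game-Theoretic Analysis}\label{sec:analysis}

Throughout, $R\ge c>0$ and
\[
\delta:=c/R,\qquad n:=\lfloor R/c\rfloor+1,\qquad z_+:=\max(z,0).
\]
Hence $1/n<\delta$ and $n\le 1/\delta+1$. All constants in $O(\cdot)$ are
absolute.

\subsection{Basic Setting}

A \emph{mechanism} is a rooted tree, possibly infinite, in which each node has
finitely many children. There are three kinds of nodes:
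\begin{description}
\item[Block nodes] assign positive probabilities to their children. The miner
draws a child $v'$ and sees it. He either \emph{publishes} it and moves to
$v'$, or \emph{withholds} it, pays $c$ and draws again.
\item[Message nodes] let the miner pick a child at no cost. They model menus of
bets, reports of the stake, and so on.
\item[Leaves] state whether the event $D$ occurs, and give the miner a payout
$Y\ge0$ from the escrow. Payouts are bounded.
\end{description}
We require that a miner who never withholds reaches a leaf almost surely,
whatever messages he sends. Let $M$ and $N$ be the numbers of published and
withheld blocks. Strategies may be randomised and depend on the history. We
consider those with $E(N)<\infty$, and each of them reaches a leaf almost
surely. A miner with stake $\theta\in[-R,R]$ maximises the expectation of
\[
\theta\,1_D+Y-cN .
\]

\begin{definition}\label{def:fair}
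Let $\alpha,\beta>0$ with $\alpha+\beta\le1$. A mechanism is
\emph{$(\alpha,\beta)$-fair with capital $K$ and time $T$} if, for every
$\theta\in[-R,R]$, a best response exists and every best response satisfies
\[
P(D^c)\ge\alpha,\quad P(D)\ge\beta,\quad E(Y)\le K,\quad E(M+N)\le T .
\]
It is \emph{waste-free} if, in addition, $N=0$ almost surely under every best
response.
\end{definition}

The mean payout $E(Y)$ is the deposit plus the miner's expected profit from
bets. So $K$ accounts for any house edge or subsidy as well as for the deposit.
Kraft's game is a single block node with two leaves. The guarantee in his
Theorem~15 corresponds to $\beta=p$ and $\alpha=(1-p)/(1+\epsilon)$.

\subsection{Strategy for the Miner}

Let $\Phi_\theta(v)$ be the supremum of the expected payoff when play starts at
$v$. It is bounded in $v$. Conditioning on the first move shows that it equals
$\theta 1_D+Y$ at leaves and satisfies
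\begin{equation}\label{eq:bellman}
\Phi_\theta(v)=E\max\bigl(\Phi_\theta(v'),\Phi_\theta(v)-c\bigr)
\qquad\text{and}\qquad
\Phi_\theta(v)=\max_{v'}\Phi_\theta(v')
\end{equation}
at block and message nodes, respectively. At a block node, this can be written
as
\begin{equation}\label{eq:excess}
E\bigl(\Phi_\theta(v')-\Phi_\theta(v)+c\bigr)_+=c .
\end{equation}
We will use the following standard verification argument.

\begin{lemma}\label{lem:verify}
Let $F$ be a bounded solution of \eqref{eq:bellman} with the correct values at
the leaves. Every strategy has expected payoff at most $F(\mathrm{root})$.
Equality holds exactly if, almost surely, all its actions attain the maxima in
\eqref{eq:bellman} for $F$.
\end{lemma}
\begin{proof}
Let $X_t$ be the node and $N_t$ the number of withheld blocks after $t$ moves.
Then $F(X_t)-cN_t$ is a supermartingale, and it is a martingale exactly under
the stated condition. It converges to the payoff, and its absolute value is at
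most a constant plus $cN$. Dominated convergence gives the claim.
\end{proof}

The miner gains nothing from being allowed to build private forks and to
publish one branch at the end. This follows by an index argument in the manner
of Weitzman \cite{weitzman}. Let $I(v)$ be $\Phi_\theta(v)$ plus $c$ times the
number of blocks on the path to $v$. Messages do not raise the largest index
reached so far. By \eqref{eq:excess}, each mined block raises it by at most $c$
in expectation. The final payoff is the index of the chosen leaf minus $c$
times the number of mined blocks. If that number has finite mean, the expected
payoff is therefore at most $\Phi_\theta(\mathrm{root})$.

\subsection{Lower Bounds}

Let us first see what is impossible even with unlimited capital.

\begin{proposition}\label{prop:linear}
Let $\sigma_1,\sigma_2$ be best responses for stakes $\theta_1<\theta_2$.
Assume that $P(D)\ge\beta$ under $\sigma_1$, that $P(D^c)\ge\alpha$ under
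$\sigma_2$, and that $E(M+N)\le T$ under both. Then
\[
T\ge\frac{\alpha\beta}{\alpha+\beta}\cdot\frac{\theta_2-\theta_1}{c}.
\]
\end{proposition}
\begin{proof}
Put $d=\theta_2-\theta_1$ and $Z=(\Phi_{\theta_2}-\Phi_{\theta_1})/d$. Then
$Z=1_D$ at the leaves. Let $z\in[0,1]$ be the value of $Z$ at the root.

Follow $\sigma_2$, which by Lemma~\ref{lem:verify} takes only maximising
actions. Neither a message nor a withheld block decreases $Z$. A published
block has $\Phi_{\theta_2}(v')\ge\Phi_{\theta_2}(v)-c$, so it decreases $Z$ by
at most $(\Phi_{\theta_1}(v')-\Phi_{\theta_1}(v)+c)_+/d$. By \eqref{eq:excess},
this bound has mean $c/d$ for each mined block. On $D^c$, the decreases add up
to at least $z$. Hence $\alpha z\le cT/d$.

The same argument for the increases of $Z$ under $\sigma_1$ gives
$\beta(1-z)\le cT/d$. Dividing by $\alpha$ and $\beta$ and adding completes the
proof.
\end{proof}

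In a game with one block node and two leaves, a best response mines at most
$1/\min(p,1-p)$ blocks on average. So for fixed $p$, $\alpha$ and $\beta$, such
a game tolerates an uncertainty of only a constant number of block rewards in
the stake. This holds even if the sign of the stake is known.

For the quadratic bound, we compare the two extreme stakes. Define
\begin{equation}\label{eq:ab}
a(v):=1-\Phi_R(v)/R,\qquad b(v):=-\Phi_{-R}(v)/R .
\end{equation}
These numbers measure how far each of the two miners is from getting his
preferred outcome for free. One block can make their product fall by only
$\delta^2$ on average, unless blocks are withheld. This use of a potential is
inspired by Burkholder's method for subordinate martingales \cite{burkholder}.

\begin{lemma}\label{lem:product}
Every strategy, optimal or not, satisfies
\[
\delta^2E(M)+\delta E(N)\ge a(\mathrm{root})_+\,b(\mathrm{root})_+ .
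\]
\end{lemma}
\begin{proof}
Take any strategy from $v$ that never withholds, and let $r$ be its probability
of $D$. Since $Y\ge0$, we get $a(v)\le1-r$ and $b(v)\le r$. Thus $a,b\le1$ and
$a+b\le1$ at every node. The potential $V=a_+b_+$ lies in $[0,1]$ and vanishes
at the leaves. It suffices to show that $V(X_t)+\delta^2M_t+\delta N_t$ is a
submartingale, where $M_t$ counts the blocks published in the first $t$ moves.

A message cannot decrease $a$ or $b$, and there is nothing to show if $V(v)=0$.
So let $v$ be a block node with $a=a(v)>0$ and $b=b(v)>0$. For the drawn child
$v'$, put
\[
\bar a=\min(a(v'),a+\delta),\quad \bar b=\min(b(v'),b+\delta),\quad
L=(b+\delta)\bar a+(a+\delta)\bar b-(a+\delta)(b+\delta).
\]
By \eqref{eq:bellman}, $E(\bar a)=a$ and $E(\bar b)=b$. Hence
$E(L)=ab-\delta^2$.

Suppose that the block is published. Expanding
$(a+\delta-\bar a_+)(b+\delta-\bar b_+)\ge0$ shows that
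$V(v')\ge\bar a_+\bar b_+\ge L$. Suppose instead that it is withheld. Using
$\bar a+\bar b\le1$, we find
\[
L=b\bar a+a\bar b+\delta(\bar a+\bar b)-(a+\delta)(b+\delta)
 \le b(a+\delta)+a(b+\delta)+\delta-(a+\delta)(b+\delta)
 =ab+\delta-\delta^2 .
\]
In both cases, the new potential plus the charge for the block ($\delta^2$ or
$\delta$) is at least $L+\delta^2$. This has mean $V(v)$, as required.
\end{proof}

\begin{proposition}\label{prop:quadratic}
An $(\alpha,\beta)$-fair mechanism with capital $K$ and time $T$ satisfies
\[
c^2T+RK\ge\alpha\beta R^2 .
\]
If it is waste-free, then $c^2T\ge(\alpha R-K)_+(\beta R-K)_+$.
\end{proposition}
\begin{proof}
Let $u=\Phi_0(\mathrm{root})/R\ge0$. Every strategy has $E(Y-cN)\le Ru$.
Applying this to best responses for the stakes $R$ and $-R$ gives
$a(\mathrm{root})\ge\alpha-u$ and $b(\mathrm{root})\ge\beta-u$.

Now apply Lemma~\ref{lem:product} to a best response for the stake $0$. It
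satisfies $u+\delta E(N)=E(Y)/R\le K/R$, and
\[
\delta^2T+\delta E(N)\ge(\alpha-u)_+(\beta-u)_+
\ge\alpha\beta-(\alpha+\beta)u\ge\alpha\beta-u .
\]
This proves the first claim. The second follows from the leftmost inequality,
with $N=0$ and $u\le K/R$.
\end{proof}

These proofs use just one best response for each of the stakes $-R$, $0$ and
$R$. The bounds therefore remain true if the designer may break the miner's
ties.

\subsection{Optimal Betting Mechanisms}

We now match the lower bounds. Label each node with a \emph{state} $s=(x,y,w)$,
where $x,y,w\ge0$ and $x+y\le1$. Here $x$ and $y$ are the probabilities that
the mechanism will impose $D$ and $D^c$. With the remaining probability, the
miner will choose the outcome by a message. The escrow currently holds $Rw$.
The terminal states are $(1,0,w)$, $(0,1,w)$ and $(0,0,w)$, each with payout
$Rw$. Our candidate for the miner's value is the affine function
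\[
F_\theta(x,y,w)=Rw+\theta x+\theta_+(1-x-y).
\]
For a step $\Delta=(\Delta x,\Delta y,\Delta w)$, define
\[
\ell(\Delta)=\max(0,\Delta x,\Delta y)-\Delta w .
\]
The step lowers $F_\theta$ by at most $R\,\ell(\Delta)$ for every
$\theta\in[-R,R]$. Call a block node \emph{safe} if its steps have mean zero
and all satisfy $\ell<\delta$. At a safe node, $F_\theta$ satisfies
\eqref{eq:bellman}, and publishing is the only maximising action.

\begin{lemma}\label{lem:split}
Let $s=(1-t)s_0+ts_1$ with $t\in[0,1]$. In each of the following cases, safe
nodes can lead from $s$ to $s_1$ with probability $t$ and to $s_0$ otherwise.
\begin{enumerate}
\item[(a)] If $\ell(s_1-s_0)\le0$ and $\ell(s_0-s_1)\le2$, this takes at most
$2n$ blocks.
\item[(b)] If $\ell(\pm(s_1-s_0))\le L$ with $0<L\le1$, this takes at most
$t(1-t)L^2/\delta^2+O(1/\delta)$ blocks on average.
\end{enumerate}
\end{lemma}
\begin{proof}
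For (a), let each block move $t\in(0,1)$ either to $1$ or to $(t-1/(2n))_+$,
with probabilities that preserve its mean. The two steps have $\ell\le0$ and
$\ell\le1/n$, respectively.

For (b), put $m=\lceil Ln\rceil\le L/\delta+2$. Use one block to round $t$ to a
neighbouring multiple of $1/m$, preserving its mean. Then run a simple random
walk with step $1/m$ until it hits $0$ or $1$. Every step has
$\ell\le L/m\le1/n$. By the gambler's ruin formula and concavity, the walk
lasts at most $m^2t(1-t)$ blocks on average.
\end{proof}

\begin{lemma}\label{lem:finish}
From a state with $w\ge\min(x,y)$, safe nodes reach a terminal state within
$4n$ blocks.
\end{lemma}
\begin{proof}
Since $\ell$ is symmetric in $x$ and $y$, we may assume $w\ge x$. We may also
assume $x<1$. With $y'=y/(1-x)$ and $w'=w-x$, we have
\[
(x,y,w)=(1-x)\,(0,y',w')+x\,(1,0,w'+1).
\]
Lemma~\ref{lem:split}(a) applies, because $\ell(1,-y',1)=0$ and
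$\ell(-1,y',-1)\le2$. If we arrive at $(0,y',w')$, we apply it again with
$s_0=(0,1,w')$ and $s_1=(0,0,w')$.
\end{proof}

The waste-free mechanism is a random walk that stops as soon as the deposit is
large enough to finish the draw by betting.

\begin{proposition}\label{prop:wastefree}
For every $K\ge0$, there is a waste-free $(\alpha,\beta)$-fair mechanism with
capital $K$ and time $(\alpha R-K)_+(\beta R-K)_+/c^2+O(R/c)$.
\end{proposition}
\begin{proof}
Start at $(\beta,\alpha,k)$ with $k=K/R$. If $k<\min(\alpha,\beta)$, apply
Lemma~\ref{lem:split}(b) with
\[
s_0=(k,\alpha+\beta-k,k),\quad s_1=(\alpha+\beta-k,k,k),\quad
L=\alpha+\beta-2k,\quad t=(\beta-k)/L .
\]
Here $t(1-t)L^2=(\alpha-k)(\beta-k)$. In either case, finish with
Lemma~\ref{lem:finish}.

All block nodes are safe. By Lemma~\ref{lem:verify}, best responses exist and
publish every block. The state is then a bounded martingale. Hence $D$ and
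$D^c$ are imposed with probabilities $\beta$ and $\alpha$, and $E(Y)=K$.
\end{proof}

Less capital suffices if the mechanism can make the miner withhold blocks on
purpose. The work that he wastes then acts as a top-up of the escrow.

\begin{proposition}\label{prop:general}
For every $K\ge0$, there is an $(\alpha,\beta)$-fair mechanism with capital $K$
and time $(\alpha\beta R^2-RK)_+/c^2+O(R/c)$.
\end{proposition}
\begin{proof}
If $K<2c$, use Proposition~\ref{prop:wastefree} with capital zero. Otherwise,
put
\[
\lambda=\min\Bigl(1,\frac{K-2c}{\alpha\beta R}\Bigr),\qquad
x=1-\alpha,\qquad y=\alpha .
\]
Start at $(\beta,\alpha,2\delta)$, and apply Lemma~\ref{lem:split}(a) with
$s_0=(x,y,2\delta)$ and $s_1=(0,y,2\delta)$. At $s_1$, finish with
Lemma~\ref{lem:finish}. The state $s_0$ is reached with probability $\beta/x$.
There, one block selects between two continuations without changing the state.

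With probability $1-\lambda$, we run the walk of Lemma~\ref{lem:split}(b) to
$(1,0,2\delta)$ or $(0,1,2\delta)$. This takes at most
$xy/\delta^2+O(1/\delta)$ blocks on average.

With probability $\lambda$, we enter a special block node. Put
$q=\delta/(xy+\delta)$. The node has the three children
\[
s_D=s_0+\tfrac y2(1,-1,1),\qquad s_N=s_0+\tfrac x2(-1,1,1),\qquad
s_*=(x,y,0),
\]
with probabilities $qx$, $qy$ and $1-q$. Both $s_D$ and $s_N$ are finished by
Lemma~\ref{lem:finish}. From $s_*$, we run the walk to $(1,0,0)$ or $(0,1,0)$.

The steps to $s_D$ and $s_N$ have $\ell=0$, so these blocks are published.
Since $F_\theta(s_*)=F_\theta(s_0)-2c$, the third child is withheld. Both
preferences are strict for every stake. Moreover,
$xs_D+ys_N=s_0+(0,0,xy)$, and therefore
\[
E\max\bigl(F_\theta(v'),F_\theta(s_0)-c\bigr)
 =F_\theta(s_0)+qRxy-(1-q)c=F_\theta(s_0).
\]
So \eqref{eq:bellman} holds at this node too, and Lemma~\ref{lem:verify}
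identifies the best responses. They mine $1/q=O(1/\delta)$ blocks here on
average.

Under each best response, the first two coordinates of the state are
martingales, which gives fairness. The third is a martingale except at the
special node, where it gains $xy$ on average. As $(\beta/x)\,xy=\alpha\beta$,
we obtain $E(Y)=2c+\lambda\alpha\beta R\le K$. The time is at most
$(1-\lambda)\alpha\beta/\delta^2+O(1/\delta)$, as claimed.
\end{proof}

Unlike the deposit in Proposition~\ref{prop:wastefree}, the amount
$\lambda\alpha\beta R$ is really spent on withheld blocks. Also, the slow walk
from $s_*$ serves only as a threat and is never played in equilibrium.
Combining Propositions~\ref{prop:linear}, \ref{prop:quadratic},
\ref{prop:wastefree} and~\ref{prop:general}, we obtain our main result.

\begin{theorem}\label{thm:main}
Let $R\ge c>0$ and $K\ge0$, and let $\alpha,\beta>0$ with $\alpha+\beta\le1$.
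Let $T^*$ be the infimum of the times of $(\alpha,\beta)$-fair mechanisms with
capital $K$ in the sense of Definition~\ref{def:fair}. Let $T^\circ$ be the
infimum over waste-free ones. Then
\begin{align*}
0&\le T^*-\frac{(\alpha\beta R^2-RK)_+}{c^2}\le O(R/c),\\
0&\le T^\circ-\frac{(\alpha R-K)_+(\beta R-K)_+}{c^2}\le O(R/c).
\end{align*}
Furthermore,
$T^\circ\ge T^*\ge\frac{2\alpha\beta}{\alpha+\beta}\cdot\frac Rc$ for every
$K$.
\end{theorem}

Consider a fair coin and stakes of up to $1{,}000$ block rewards. Without bets,
at least $250{,}000$ blocks are needed, which is almost five years on Bitcoin.
Accepting a bias of ten percentage points still leaves $160{,}000$. With a
deposit of $500$ block rewards, the construction in Lemma~\ref{lem:finish}
gives an exactly fair coin within $1{,}001$ blocks, or about a week. No deposit
can bring the time below $500$ blocks.

\subsection{Many Events at Once}

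Let the leaves now carry outcomes from a finite set $\Omega$. The target is a
distribution $\pi$ with $x_0:=\max\pi<1$. A stake is any function
$f\colon\Omega\to[0,R]$, which replaces $\theta1_D$ in the payoff. A mechanism
is \emph{exactly fair} if, for every $f$, best responses exist and all produce
the law $\pi$. Capital, time and waste are defined as before. We write $\TV$
for half the $\ell^1$-norm, $\|\cdot\|$ for the Euclidean norm and $e_i$ for
the point mass at $i$. Note that $\|\Delta\|^2\le2\,\TV(\Delta)^2$ whenever the
entries of $\Delta$ sum to zero.

\begin{lemma}\label{lem:tv}
Consider an exactly fair mechanism and a best response $\sigma$ for $f=0$ that
never withholds. Under $\sigma$, let $\mu_t$ be the conditional law of the
outcome and $w_t$ the conditional mean of $Y/R$ after $t$ moves. Then messages
leave the martingale $(\mu_t,w_t)$ unchanged, and every block satisfies
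\begin{equation}\label{eq:tv}
\TV(\Delta\mu)\le\delta+\Delta w .
\end{equation}
Conversely, let a tree of block nodes be labelled by a bounded martingale
$(\mu,w)$ with $w\ge0$. Assume that it starts at $\mu=\pi$, ends almost surely
at point masses, and satisfies \eqref{eq:tv} strictly. With payouts $Rw$, this
mechanism is exactly fair and waste-free.
\end{lemma}
\begin{proof}
A best response for $f$ produces the law $\pi$, so it earns at most
$\langle f,\pi\rangle+\Phi_0(\mathrm{root})$. The strategy $\sigma$ earns
exactly this amount. Thus $\sigma$ is a best response for every $f$. By
Lemma~\ref{lem:verify}, it takes only maximising actions, and
$\Phi_f(X_t)=\langle f,\mu_t\rangle+Rw_t$. Messages preserve all these values,
and hence $(\mu_t,w_t)$. A block lowers each value by at most $c$. Taking $f=R$
where $\Delta\mu<0$ and $f=0$ elsewhere gives \eqref{eq:tv}.

For the converse, apply Lemma~\ref{lem:verify} to
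$F=\langle f,\mu\rangle+Rw$.
\end{proof}

\begin{theorem}\label{thm:many}
The following hold for exactly fair mechanisms, with constants that do not
depend on $\Omega$ or $\pi$.
\begin{enumerate}
\item[(a)] With capital zero, the optimal time is
$\frac12(1-\|\pi\|^2)R^2/c^2+O(R/c)$.
\item[(b)] There is a waste-free mechanism with capital $(1-x_0)R$ that always
ends within $2n$ blocks.
\item[(c)] For every $\gamma>0$, there is $\kappa>0$ such that, if
$c/R\le\kappa$, every waste-free mechanism with capital at most
$(1-x_0-\gamma)R$ has time at least $\kappa R^2/c^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) With capital zero, a best response for $f=0$ has $Y=0$ and so never
withholds. Lemma~\ref{lem:tv} applies with $w=0$. By orthogonality of
martingale increments,
\[
1-\|\pi\|^2=E\sum_t\|\Delta\mu_t\|^2\le2\delta^2T .
\]
For the upper bound, use $n$ blocks to draw $i_1,\dots,i_n$ independently from
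$\pi$, and set $\mu_j=(e_{i_1}+\dots+e_{i_j}+(n-j)\pi)/n$. Then, as in Moran's
model of genetic drift, repeatedly take two outcomes in the support of $\mu$
and move mass $1/n$ between them in a uniformly random direction. All steps
have $\TV\le1/n$. Each transfer raises $\|\mu\|^2$ by $2/n^2$ in expectation,
and $E\|\mu_n\|^2\ge\|\pi\|^2$. Hence the expected number of transfers is at
most $n^2(1-\|\pi\|^2)/2$.

(b) We combine reservoir sampling \cite{vitter} with fair bets. Let $\nu$ be
$\pi$ conditioned on avoiding a fixed most likely outcome. We maintain a
candidate $i$, a weight $x$ and the law $\mu=xe_i+(1-x)\nu$. Initially, $i$ is
that most likely outcome, $x=x_0$ and $w=1-x_0$. Each block raises the weight
to $x'=\min(x+1/(2n),1)$ and does one of two things:
\begin{itemize}
\item With probability $x/x'$, it keeps $i$ and lowers $w$ by $x'-x$.
\item Otherwise, it replaces $i$ by a fresh sample $j$ from $\nu$ and raises
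$w$ by $x$.
\end{itemize}
Both $\mu$ and $w$ have mean increment zero. In the first case,
$\TV(\Delta\mu)-\Delta w\le2(x'-x)\le1/n$. In the second case,
$\Delta\mu=x'e_j-xe_i-(x'-x)\nu$, so that
$\TV(\Delta\mu)-\Delta w\le x'-x<1/n$. The sum $w+x$ never decreases, which
gives $w\ge1-x\ge0$. We reach $x=1$ within $2n$ blocks, and Lemma~\ref{lem:tv}
applies.

(c) We may assume $\gamma<1$. Put $\eta=\gamma/3$, $B=18/\eta^3$ and
$\kappa=\exp(-B)/B^2$, so that $B\delta\le1$. For the martingale of
Lemma~\ref{lem:tv}, define
\[
m(\mu)=\Bigl(\eta^2+\sum_i(\mu_i-x_0)_+^2\Bigr)^{1/2},\qquad
Z=w+(1-\eta)\,m(\mu)\ge0 .
\]
With $k=1-x_0-\gamma$, we have $Z\le k+\eta$ at the root. At the leaves,
$Z\ge(1-\eta)(1-x_0)\ge k+2\eta$.

Consider one block, and let $s=\delta+\Delta w\ge\TV(\Delta\mu)$. Let
$g_i=(\mu_i-x_0)_+/m\in[0,1]$, so that $|\langle g,\Delta\mu\rangle|\le s$. The
new value $m'$ of $m$ satisfies
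$m'^2\le m^2+2m\langle g,\Delta\mu\rangle+\|\Delta\mu\|^2$. Since
$m'\le(m'^2+m^2)/(2m)$ and $m\ge\eta$, it follows that
$m'-m\le\langle g,\Delta\mu\rangle+s^2/\eta$.

The variable $X=\Delta w+(1-\eta)\langle g,\Delta\mu\rangle$ has mean zero and
satisfies $X\ge\eta s-\delta\ge-\delta$. Hence
\[
\Delta Z\le X+s^2/\eta\le X+2(X^2+\delta^2)/\eta^3 .
\]
With $z=BX\ge-1$, this reads $B\,\Delta Z\le z+(z^2+B^2\delta^2)/9$. We claim
that
\[
\exp(-B\,\Delta Z)\ge1-z-B^2\delta^2/3 .
\]
For $z\ge1$, the right-hand side is negative. For $|z|\le1$, we use
$1-z+z^2/3\le\exp(-z)\le3$ to get
\[
\exp(-B\,\Delta Z)\ge\exp(-z)\Bigl(1-\frac{z^2+B^2\delta^2}{9}\Bigr)
\ge1-z+\frac{z^2}3-\frac{z^2+B^2\delta^2}{3},
\]
which proves the claim.

Thus $\exp(-BZ)\le1$ falls by at most $B^2\delta^2/3$ per block in expectation.
Summing over all blocks, and using $k+2\eta\le1$, we find
\[
B^2\delta^2T/3\ge\exp(-B(k+\eta))-\exp(-B(k+2\eta))
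\ge\exp(-B)\bigl(\exp(B\eta)-1\bigr)\ge\exp(-B).
\]
Hence $T\ge\kappa/\delta^2$.
\end{proof}

In particular, a uniform $256$-bit seed is hardly more expensive than one coin.
Without bets, it takes about twice as long. With a deposit of $R$, it takes at
most $2R/c+2$ blocks.

\subsection{Miners with Less Hash Power}\label{sub:share}

Finally, let us return to one event and check that the quadratic cost without
bets is not caused by the miner's monopoly. Suppose that he finds each block
with probability $h\in(0,1]$, and that all other miners publish their blocks.
The mechanism does not see who found a block. After a withheld block, the race
starts again.

\begin{proposition}\label{prop:share}
In this setting, consider a mechanism with $Y\equiv0$. Assume that some best
response for the stake $R$ has $P(D^c)\ge\alpha$, and that some best response
for $-R$ has $P(D)\ge\beta$. If no block is withheld, then
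\[
\delta^2E(M)\ge\alpha\beta-m(1-\alpha-\beta),\qquad
m:=(1+\delta)(1-h)/h .
\]
\end{proposition}
\begin{proof}
Define $a,b$ by \eqref{eq:ab}. Now $a,b\in[0,1]$, with $a\ge\alpha$ and
$b\ge\beta$ at the root. The function $V=ab-m(1-a-b)$ is non-decreasing in both
variables and vanishes at the leaves. Messages do not decrease it.

At a block node, let $\xi$ and $\zeta$ be the increments of $a$ and $b$. The
analogue of \eqref{eq:bellman} is
$a(v)=E\bigl((1-h)a(v')+h\min(a(v'),a(v)+\delta)\bigr)$. It gives
$E(\xi)=hE(\xi-\delta)_+$, and the same holds for $\zeta$. We have
\[
\Delta V=(b+m+\delta)\xi+(a+m+\delta)\zeta+(\xi-\delta)(\zeta-\delta)-\delta^2 .
\]
Since $\xi\ge-a$ and $\zeta\ge-b$,
\[
(\xi-\delta)(\zeta-\delta)\ge-(b+\delta)(\xi-\delta)_+-(a+\delta)(\zeta-\delta)_+ .
\]
The choice of $m$ ensures $h(b+m+\delta)\ge b+\delta$, and likewise for $a$.
Therefore $E(\Delta V)\ge-\delta^2$. Summing over the blocks proves the claim.
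\end{proof}

For $\alpha=\beta=1/2-h/12$, the right-hand side is at least $(1-2\delta)/12$.
On the other hand, a safe node stays safe for every $h$, so the random walk has
no bias at all. Against a rational miner with a bounded stake, the barrier
$h/12$ of \cite{bgz} can thus be beaten without bets. For large $R/c$, doing so
takes $\Theta(R^2/c^2)$ blocks, however small $h$ is.

\section{Conclusion}

With a single miner whose stake is private, Kraft's guarantee can no longer be
obtained from a constant number of blocks. It can still be obtained, even with
zero bias, and Theorem~\ref{thm:main} gives its price up to $O(R/c)$ blocks.
The role of betting changes: it shortens the draw from quadratic to linear
time, and the capital needed for this has a sharp threshold. For exact and
waste-free sampling, a deposit of $R$ covers any number of events.

Two directions remain open. First, for more than two outcomes, we have located
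the waste-free threshold, but the constant in Theorem~\ref{thm:many}(c) is very
small and the exact time below the threshold is unknown. Second, a mechanism
with a trusted clock, or one that lets competing miners bet on who finds the
next block, has information that our model excludes. It would be interesting to
know the corresponding trade-off there.

\end{document}
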